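# Causal Sampled-data Control of Krasovskii Passive Systems: Stabilization and a Critical Dissipation Exponent for Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled-data controllers that Kawano, Moreschini and Cucuzzella derived from Krasovskii passivity use future samples. In this paper, we study how much dissipation is needed to reach output consensus without them. We consider discrete-time Krasovskii passive systems whose dissipation dominates the $p$th power of small output increments. For $2\le p<4$, we construct a causal distributed controller that depends on the plant only through $p$. For every sampling period and gain, it achieves consensus along each bounded trajectory. It does so from every initial state if the dissipation bound is uniform and a growth condition holds. This global result is sharp: for $p=4$, a single discrete-time plant satisfying the same conditions defeats every causal output feedback. We also show that Krasovskii passivity survives exact sampling, provided solutions exist over a sampling interval. This transfers the consensus controller to continuous-time plants whose input rate is held between samples. Under detectability and definiteness conditions, it also gives a causal stabilizing state feedback with a zero-order hold.

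## I. Introduction

Krasovskii passivity [2] is passivity with the rate of change of the control as the input. Its storage functions typically measure velocities rather than distances to an operating point, which suits plants whose equilibrium is unknown. It has led to integral-type controllers for stabilization [2] and for output consensus under unknown constant disturbances [3].

Kawano, Moreschini and Cucuzzella [1] extended this theory to discrete time, with main theorems on stabilization [1, Theorem 4.3] and output consensus [1, Theorem 5.2]. Three issues remain. First, their controllers use samples that have not yet been measured, and the time-shifted versions used in their simulations are not covered by the theorems. Second, their consensus theorem presupposes a well-posed closed loop with a compact invariant set. Third, they verify passivity for midpoint approximations of particular plants, and ask in [1, Section VII] whether every Krasovskii passive system has a Krasovskii passive discretization.

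*Literature review:* Moreschini *et al.* [4] subsequently proved global stability of discrete-time PID control for midpoint models of power converters, using shifted passivity. Ordinary passivity can be retained in discrete time by averaging the output over time [5] or over the input [6], the latter being related to discrete gradients [7]. Shi, Petersen and Vladimirov [8] showed that the negative imaginary property survives exact sampling. Their feedback theorems use a quadratic strictness term in one subsystem.

It is classical that a sampled spring generates energy, which enough viscous damping can absorb [9]. In our terminology, this is the case $p=2$. Low-gain integral control, whether adaptive [10] or nonlinear [11], relies instead on exponential stability of the plant under constant inputs. We know of no earlier causal consensus theorem for the class with $p>2$, nor of a converse. The number four is also critical in a theorem of Guo [12], which concerns a different question: the growth rate at infinity of an uncertain nonlinearity.

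*Contributions:* Our main result is a causal counterpart of [1, Theorem 5.2], together with a converse. It needs a quantitative dissipation hypothesis that [1] does not, and the converse shows that the global statement fails without it.

- For dissipation exponents $p<4$, an explicit causal controller achieves consensus along bounded trajectories, for every sampling period. Under uniform dissipation and a growth condition, boundedness need not be assumed (Theorem 5.3).
- For $p=4$, no causal output feedback achieves the global conclusion for all discrete-time plants, even if it knows the model (Theorem 5.4).
- Every Krasovskii passive plant whose solutions exist over a sampling interval has a Krasovskii passive exact sampled model. This answers the question of [1] for such plants (Theorem 3.4).
- Under detectability and definiteness conditions, a causal state feedback stabilizes the continuous-time plant through a zero-order hold, for every sampling period and with convex input constraints (Theorem 4.2).

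*Organization:* Section II explains why causality is an obstacle. Section III treats exact sampling. Sections IV and V address stabilization and consensus. Section VI contains examples, Section VII concludes, and the appendices contain the proofs.

*Notation:* We write $|x|$ for the Euclidean norm, $|x|_P^2:=x^\top Px$, $\mathbb 1$ for the all-ones vector, and $\circ$ for the entrywise product. For a sampling period $\delta>0$, let $\Delta_\delta x_k:=(x_{k+1}-x_k)/\delta$. For a scalar or vector $r$, let
$$\omega_p(r):=\min\{|r|^p,|r|\}.$$
Note that $\omega_p(\lambda r)\le\max\{1,\lambda\}^p\,\omega_p(r)$ for $\lambda\ge0$. For consensus, $m\ge2$ and $E\in\mathbb R^{m\times N}$ satisfies $\ker E^\top=\operatorname{span}\{\mathbb 1\}$. An example is the incidence matrix of a connected graph with $N$ edges. Output consensus means $E^\top y\to0$.

## II. Motivation and Review

### A. Motivation

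Consider $m$ nodes with quadratic drag and unknown constant disturbances $d_i$:
$$\dot y_i=u_i-\varphi_i+d_i,\qquad \dot\varphi_i=-\pi_i+|\dot y_i-\pi_i|(\dot y_i-\pi_i),\tag{1}$$
where $\pi_i:=(\varphi_i-y_i)^3$. The function $S=\sum_i\big(\dot y_i^2/2+(\varphi_i-y_i)^4/4\big)$ satisfies
$$\dot S=-\sum_i\big(\pi_i^2+|\dot y_i-\pi_i|^3\big)+\dot u^\top\dot y.\tag{2}$$
This plant is strictly Krasovskii passive, so the continuous-time consensus controller $\dot u=-\gamma EE^\top y$ of [3] applies.

Now sample the measurement, so that $\dot u(t)=-\gamma EE^\top y(k\delta)$ on $[k\delta,(k+1)\delta)$. Take $m=2$, $E=(1,-1)^\top$ and $s=y_1-y_2$. At a consensus equilibrium, the linearized map for $(s,\dot s)$ is
$$\begin{bmatrix}1-\gamma\delta^2&\delta\\-2\gamma\delta&1\end{bmatrix}.$$
Its determinant is $1+\gamma\delta^2>1$. The equilibrium is therefore unstable for all $\gamma,\delta>0$, and neither low gain nor fast sampling helps.

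### B. Definition

Consider
$$\dot x=f(x,u),\qquad y=h(x),\tag{3}$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $f,h$ of class $C^1$. Constant disturbances are absorbed into $f$ and $h$, which our consensus controller does not use.

**Definition 2.1.** The system (3) is *Krasovskii passive* if there are a $C^1$ function $S\ge0$, a continuous function $W\ge0$, and a continuous map $q$ such that
$$\frac{\partial S}{\partial x}f(x,u)+\frac{\partial S}{\partial u}v\le-W(x,u)+v^\top q(x,u)\tag{4}$$
for all $(x,u,v)$. It is Krasovskii passive *with respect to $y$* if $q=(\partial h/\partial x)f=\dot y$. ◁

Strict Krasovskii passivity in [1] is the latter property together with the implication $W=0\Rightarrow f=0$.

### C. Existing Sampled Consensus Controllers

With $v_k:=\Delta_\delta u_k$, Assumption 5.1 of [1] requires a function $S_y\ge0$ such that
$$\Delta_\delta S_y(y_k)\le-v_k^\top\Delta_\delta y_k\tag{5}$$
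for arbitrary outputs. The basic example is the midpoint law $v_k=-EE^\top(y_k+y_{k+1})/2$.

The dependence on $y_{k+1}$ cannot be avoided. If $v_k\ne0$ is chosen before $y_{k+1}$ is known, then $y_{k+1}=y_k+\lambda v_k$ violates (5) for large $\lambda$. A causal theory must therefore allow the controller to generate some energy.

## III. Krasovskii Passivity under Exact Sampling

### A. Sampled Models

We study discrete-time systems
$$x_{k+1}=F_\delta(x_k,u_k,v_k),\qquad\Delta_\delta u_k=v_k,\qquad y_k=H_\delta(x_k,u_k),\tag{6}$$
with $F_\delta$ and $H_\delta$ continuous. A *causal output feedback* is any sequence of maps $v_k=\kappa_k(y_0,\dots,y_k)$.

The models of [1] that admit a continuous explicit form are of this type, with $F_\delta$ independent of $v_k$. There, $y_k$ is available at time $(k+1)\delta$, which is when $u_{k+1}$ must be applied.

**Standing Assumption 3.1.** Whenever we consider (3), its solution exists on $[0,\delta]$ for every initial state and every input that is affine in time. ◁

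Setting $x_k=x(k\delta)$ and $y_k=h(x_k)$, we obtain an exact model (6) from either of the following inputs on $[k\delta,(k+1)\delta)$:

- the *zero-order hold* $u(t)=u_k+\delta v_k$;
- the *ramp hold* $u(t)=u_k+(t-k\delta)v_k$, which is a zero-order hold followed by an integrator.

### B. Definition

**Definition 3.2.** The system (6) is *Krasovskii passive* if
$$\Delta_\delta S(x_k,u_k)\le-W_k+v_k^\top z_k\tag{7}$$
for a continuous $S\ge0$ and continuous functions $W_k\ge0$ and $z_k$ of $(x_k,u_k,v_k)$. It is Krasovskii passive *with respect to $y$* if $z_k=\Delta_\delta y_k$. ◁

This is the inequality of [1, Definition 3.5], written for (6). We quantify its strictness as follows.

**Definition 3.3.** A system that is Krasovskii passive with respect to $y$ has *dissipation exponent* $p\ge2$ if, on each compact set of triples $(x_k,u_k,v_k)$,
$$W_k\ge\rho\,\omega_p(\Delta_\delta y_k)\tag{8}$$
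for some $\rho>0$. The exponent is *uniform* if one $\rho$ works everywhere. ◁

The condition becomes weaker as $p$ increases.

### C. Preservation of Krasovskii Passivity

**Theorem 3.4.** Let (3) be Krasovskii passive, let Standing Assumption 3.1 hold, and let $W_k$ be the mean of $W$ over the $k$th sampling interval.

(a) The exact zero-order hold model satisfies (7) with the same $S$ and
$$z_k=\int_0^1q(x_k,u_k+\tau\delta v_k)\,d\tau.\tag{9}$$

(b) If (3) is Krasovskii passive with respect to $y$, so is the exact ramp hold model, with the same $S$. If also $W\ge\rho\,\omega_p(\dot y)$ on each compact set, for some $\rho>0$ depending on the set, then the model has dissipation exponent $p$. The exponent is uniform if $\rho$ is independent of the set.

*Proof:* See Appendix I. ∎

The output (9) is a discrete gradient in the input, in the spirit of [6], [7]. It involves neither future states nor the flow of (3). The first assertion of (b) is the computation of [8, Lemma 1], applied with $\dot u$ as the input.

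## IV. Causal Stabilizing Control

Suppose $f(x^*,u^*)=0$ and $S(x^*,u^*)=0$. Let $\mathcal U\ni u^*$ be a closed convex set of admissible inputs. For $K_1,K_2\succ0$, define
$$\mathcal V(x,u):=S(x,u)+\tfrac12|u-u^*|_{K_2}^2,\qquad\hat z(x,u):=K_2(u-u^*)+q(x,u).$$
With $z_k$ from (9), the controller selects $u_{k+1}=u_k+\delta v_k\in\mathcal U$ such that
$$\begin{gathered}(u-u_{k+1})^\top\Theta_k\ge0\quad\text{for all }u\in\mathcal U,\\ \Theta_k:=K_1v_k+K_2\Big(\frac{u_k+u_{k+1}}2-u^*\Big)+z_k.\end{gathered}\tag{10}$$
For $\mathcal U=\mathbb R^m$, this reads $\Theta_k=0$. It is then the law of [1, Proposition 4.4] with the output replaced by (9). It requires only $x_k$, $u_k$, and the map $q$.

**Definition 4.1.** A bounded solution $\bar x(\cdot)$ of (3) with constant input $\bar u\in\mathcal U$ is *silent* if $W(\bar x(t),\bar u)\equiv0$ and
$$(u-\bar u)^\top\hat z(\bar x(k\delta),\bar u)\ge0\quad\text{for all }u\in\mathcal U,\ k\ge0.$$
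The sampled plant is *detectable* if $(\bar x(t),\bar u)\to(x^*,u^*)$ for every silent solution. ◁

For $\mathcal U=\mathbb R^m$, this is the detectability hypothesis of [1, Theorem 4.3], imposed on bounded solutions of the exact model.

**Theorem 4.2.** Let a Krasovskii passive plant (3) satisfying Standing Assumption 3.1 be driven through the zero-order hold. Then (10) has a solution at every $(x_k,u_k)\in\mathbb R^n\times\mathcal U$. For any choice of solutions:

(a) If $(x_k,u_k)$ is bounded, each of its limit points is the initial point of a silent solution.

(b) If the sampled plant is detectable and $(x^*,u^*)$ is an isolated zero of $\mathcal V$, then $(x^*,u^*)$ is asymptotically stable. It is globally so on $\mathbb R^n\times\mathcal U$ if $\mathcal V$ has compact sublevel sets there.

*Proof:* See Appendix II. ∎

If $q$ is affine in $u$ with slope $\Gamma(x)$, then $S\ge0$ is quadratic in $u$ with Hessian $\Gamma(x)$, so $\Gamma(x)\succeq0$. In that case
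$$\Theta_k=\Big(K_1+\frac\delta2\big(K_2+\Gamma(x_k)\big)\Big)v_k+\hat z(x_k,u_k),\tag{11}$$
and (10) has a unique solution.

## V. Causal Output Consensus Control

### A. Main Results

Fix $p\in[2,4)$ and $\gamma>0$, and define
$$\nu:=\frac{2(p-1)}{4-p}\ge1,\qquad\phi(r):=\operatorname{sgn}(r)\min\{|r|,1\}^\nu.$$
Let $s_k:=E^\top y_k$. Each edge $i$ keeps two scalars, initialized at $a_{i,0}=b_{i,0}=1$. With $E_i$ the $i$th column of $E$, the controller is
$$\theta_{i,k}=\phi\big(s_{i,k}/a_{i,k}^{1/3}\big),\qquad v_k=-\gamma\sum_{i=1}^NE_i\frac{\theta_{i,k}}{b_{i,k}},\tag{12a}$$
$$a_{i,k+1}=\begin{cases}a_{i,k}+|\theta_{i,k}|&\text{if }s_{i,k}s_{i,k+1}>0,\\1&\text{otherwise,}\end{cases}\tag{12b}$$
$$b_{i,k+1}=b_{i,k}+\omega_p(s_{i,k+1}-s_{i,k}).\tag{12c}$$
Since $a_{i,k}$ and $b_{i,k}$ depend only on $s_{i,0},\dots,s_{i,k}$, the controller is causal. It is distributed when $E$ is an incidence matrix.

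The variable $b_i$ lowers the gain, as in adaptive low-gain control [10]. The variable $a_i$ is reset at zero crossings, like a Clegg integrator [13]. It softens the coupling while the disagreement keeps its sign, which dissipates energy. The reset restores the coupling at a moment when this costs almost nothing.

To make this precise, define
$$\Phi(r):=\int_0^r\phi(\tau)\,d\tau,\qquad\Psi(s,a):=a^{1/3}\Phi(s/a^{1/3})\ge0.$$
The following inequality takes the place of (5).

**Proposition 5.1.** There is a constant $C_p$, depending only on $p$, such that for every output sequence, every edge $i$ and every $k$,
$$\Psi(s_{i,k+1},a_{i,k+1})-\Psi(s_{i,k},a_{i,k})\le\theta_{i,k}e_{i,k}+C_p\,\omega_p(e_{i,k}),\tag{13}$$
where $e_{i,k}:=s_{i,k+1}-s_{i,k}$.

*Proof:* See Appendix III-A. ∎

For a sampled linear integrator, the corresponding remainder is $e_{i,k}^2/2$. The controller (12) reduces it to order $|e_{i,k}|^p$.

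For the global result, we use an open-loop condition. It says that a large input must show up in the storage, in the input sum, or in the disagreement.

**Assumption 5.2.** For each $c>0$ there is $C>0$ such that
$$S(x,u)+|\mathbb 1^\top u|\le c\quad\Longrightarrow\quad|u|\le C\big(1+|E^\top H_\delta(x,u)|^2\big).$$ ◁

**Theorem 5.3.** Let (6) be Krasovskii passive with respect to $y$, with dissipation exponent $p\in[2,4)$. Apply (12), with arbitrary $\delta,\gamma>0$.

(a) If $(x_k,u_k)$ is bounded, then $E^\top y_k\to0$.

(b) If the exponent is uniform and Assumption 5.2 holds, then $E^\top y_k\to0$ from every initial state, and $u_k$ and $S(x_k,u_k)$ are bounded.

In both cases, $\sum_kW_k<\infty$ and each gain $\gamma/b_{i,k}$ has a positive limit.

*Proof:* See Appendix III-B. ∎

The controller does not know $\rho$, the model, or the disturbance. The theorem assumes neither an equilibrium nor the condition of [1] that vanishing state increments force vanishing input increments. It gives no convergence rate.

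The restriction $p<4$ in (b) cannot be relaxed by any other design.

**Theorem 5.4.** For every $m\ge2$ and $\delta>0$, there is a system (6), with $F_\delta$ independent of $v_k$, that has the following properties.

(a) It is Krasovskii passive with respect to $y$, has uniform dissipation exponent $4$, and satisfies Assumption 5.2.

(b) For every causal output feedback and every $u_0$, some initial state $x_0$ gives
$$\limsup_{k\to\infty}|y_{1,k}-y_{2,k}|\ge1/100.$$

(c) The noncausal midpoint law of Section II-C is well posed and achieves output consensus from every initial state.

*Proof:* See Appendix III-C. ∎

The feedback in (b) may be nonlinear, time-varying, centralized, and designed for this particular plant. By (c), the obstruction is causality.

**Corollary 5.5.** Let (3) satisfy the hypotheses of Theorem 3.4(b), including the bound on $W$, with $p<4$. Apply (12) through the ramp hold. Then $E^\top y(t)\to0$ as $t\to\infty$ along every bounded trajectory. The same holds along every trajectory if $\rho$ is uniform and Assumption 5.2 holds with $H_\delta=h$.

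*Proof:* Theorem 5.3 gives $E^\top y_k\to0$ and $W_k\to0$. By (14) in Appendix I, the variation of $y$ over the $k$th sampling interval tends to zero. ∎

### B. Illustration by Linear Port-Hamiltonian Systems

Consider $\dot x=Ax+Bu+d$, where $A=(J-R)H$, $J=-J^\top$, $H,R\succ0$, and $B$ has full column rank. Here a zero-order hold suffices. Apply $u_k$ on $[k\delta,(k+1)\delta)$ and, as in [5], let $y_k$ be the mean of $B^\top Hx$ over that interval. This is an exact model of the form (6).

On the same interval, $\psi(t):=(x(t+\delta)-x(t))/\delta$ satisfies $\dot\psi=A\psi+Bv_k$. Moreover, the integral of $B^\top H\psi$ is $y_{k+1}-y_k$. Hence $S=\frac12|\Delta_\delta x_k|_H^2$ satisfies
$$\Delta_\delta S=-\frac1\delta\int_{k\delta}^{(k+1)\delta}|H\psi|_R^2\,dt+v_k^\top\Delta_\delta y_k.$$
By the Cauchy–Schwarz inequality, the model has uniform dissipation exponent $2$.

To check Assumption 5.2, let $\bar x(u):=-A^{-1}(Bu+d)$. Then
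$$x_{k+1}-x_k=(e^{A\delta}-I)\big(x_k-\bar x(u_k)\big),$$
and $A$ is Hurwitz. Thus a bound on $S$ gives $y_k=Gu_k+O(1)$, where $G=B^\top(R-J)^{-1}B$ has positive definite symmetric part. Let $u_\perp$ be the projection of $u_k$ onto $\mathbb 1^\perp$. If $\mathbb 1^\top u_k$ is also bounded, then
$$u_\perp^\top Gu_\perp=u_\perp^\top y_k+O(|u_\perp|)\le C|u_\perp|\big(1+|E^\top y_k|\big),$$
which proves the assumption. Theorem 5.3(b) now gives global consensus of $y_k$ for every $\delta,\gamma>0$. In comparison, [1, Theorem 5.3] gives exponential convergence, but for the midpoint model and a noncausal controller.

## VI. Examples

### A. Stabilization of Boost Converters

The averaged network of [1, Section VI-A] is
$$\begin{aligned}L_s\dot I_s&=-(\mathbb 1-u)\circ V+V_s^*,\\ C\dot V&=(\mathbb 1-u)\circ I_s-G_l^*V-I_l^*+DI,\\ L\dot I&=-D^\top V-RI,\end{aligned}$$
with $L_s,C,G_l^*,L,R$ diagonal and positive definite. It satisfies (4) with
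$$\begin{gathered}S=\tfrac12\big(|\dot I_s|_{L_s}^2+|\dot V|_C^2+|\dot I|_L^2\big),\\ W=|\dot V|_{G_l^*}^2+|\dot I|_R^2,\qquad q=\dot I_s\circ V-I_s\circ\dot V.\end{gathered}$$
Take diagonal gains and $\mathcal U=[0,u_{\max}]^m\ni u^*$, with $u_{\max}<1$. By (11), the controller clips
$$u_{i,k}-\frac{\delta\,\hat z_i(x_k,u_k)}{K_{1i}+\frac\delta2\big(K_{2i}+V_{i,k}^2/L_{si}+I_{si,k}^2/C_i\big)}$$
to $[0,u_{\max}]$.

The dynamics are affine in the state, with a matrix that is invertible for each $u$ in the compact set $\mathcal U$. Hence $\mathcal V$ has compact sublevel sets and a unique zero. Along a silent solution, $V$ and $I$ are constant, and the second equation then makes $I_s$ constant. So $q=0$, and taking $u=u^*$ in Definition 4.1 gives $\bar u=u^*$.

Theorem 4.2 therefore gives global asymptotic stability for every $\delta>0$, with admissible duty ratios at all times.

### B. Output Consensus under Quadratic Drag

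Return to (1). Since $\dot S\le|\dot u|\sqrt{2S}$, Standing Assumption 3.1 holds. For each $i$, either $|\pi_i|$ or $|\dot y_i-\pi_i|$ is at least $|\dot y_i|/2$. Thus (2) gives
$$W\ge\frac18\sum_i\omega_3(\dot y_i)\ge\rho\,\omega_3(\dot y)$$
with a uniform $\rho>0$. A bound on $S$ also bounds $u-y$, so Assumption 5.2 holds.

By Corollary 5.5, the controller (12) with $p=3$ and $\nu=4$ achieves consensus for all initial states, disturbances, gains and sampling periods.

## VII. Conclusion

For discrete-time Krasovskii passive systems with uniform dissipation exponent $p$ and the growth condition of Assumption 5.2, causal output feedback can guarantee global consensus exactly when $p<4$. Exact sampling carries the positive result to continuous-time plants with a ramp hold. Under detectability and definiteness conditions, it also yields causal stabilization with a zero-order hold.

The counterexample at $p=4$ is a discrete-time system. Whether one can be obtained by sampling a $C^1$ continuous-time plant is not settled here.

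## Appendix I: Proof of Theorem 3.4

Inequality (4) is affine in $v$ and holds for all $v$. Hence $q^\top=\partial S/\partial u$ and $(\partial S/\partial x)f\le-W$.

For the zero-order hold, these two facts give
$$\begin{aligned}S(x_k,u_{k+1})-S(x_k,u_k)&=\delta v_k^\top z_k,\\ S(x_{k+1},u_{k+1})-S(x_k,u_{k+1})&\le-\delta W_k.\end{aligned}$$
Adding them proves (a).

For the ramp hold, $\dot u=v_k$ is constant on the interval. Integrating (4) gives (7) with $z_k=\Delta_\delta y_k$. In both models, the required continuity follows from continuous dependence of solutions. For the same reason, the arcs issuing from a compact set of triples $(x_k,u_k,v_k)$ lie in a compact set, on which one $\rho$ applies.

The function $\tilde\omega(r):=\int_0^{|r|}\min\{\tau,1\}^{p-1}d\tau$ is convex and satisfies $\omega_p/p\le\tilde\omega\le\omega_p$. Jensen's inequality gives
$$W_k\ge\frac\rho p\,\omega_p\Big(\frac1\delta\int_{k\delta}^{(k+1)\delta}|\dot y|\,dt\Big)\ge\frac\rho p\,\omega_p(\Delta_\delta y_k).\tag{14}$$
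This proves (b). ∎

## Appendix II: Proof of Theorem 4.2

By Appendix I,
$$\delta v_k^\top\Theta_k=\delta|v_k|_{K_1}^2+\mathcal V(x_k,u_{k+1})-\mathcal V(x_k,u_k).$$
Testing (10) with $u=u_k$ therefore yields
$$\mathcal V(x_k,u_{k+1})+\delta|v_k|_{K_1}^2\le\mathcal V(x_k,u_k).\tag{15}$$

*Existence.* We use the Hartman–Stampacchia theorem [14]: if $\mathcal K\subset\mathbb R^m$ is nonempty, compact and convex, and $\Theta:\mathcal K\to\mathbb R^m$ is continuous, then some $u^+\in\mathcal K$ satisfies $(u-u^+)^\top\Theta(u^+)\ge0$ for all $u\in\mathcal K$.

Apply it with $\mathcal K=\mathcal U\cap\{|u-u_k|_{K_1}\le R\}$, where $R^2>\delta\mathcal V(x_k,u_k)$. Since $u_k\in\mathcal K$, the solution obeys (15), so $|u^+-u_k|_{K_1}<R$. By convexity, the inequality extends from $\mathcal K$ to $\mathcal U$.

*Item (a).* Between samples, $\mathcal V$ decreases by at least $\delta W_k$. Together with (15), this gives $v_k\to0$ and $W_k\to0$.

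Suppose $(x_{k_l},u_{k_l})\to(\bar x_0,\bar u)$, and let $\bar x(\cdot)$ be the solution from $\bar x_0$ with constant input $\bar u$. By continuity and induction,
$$(x_{k_l+j},u_{k_l+j})\to(\bar x(j\delta),\bar u)\quad\text{for every }j\ge0.$$
The samples of $\bar x$ are thus bounded, and so is $\bar x$ itself. Passing to the limit in $W_{k_l+j}$ and in (10) shows that $\bar x$ is silent.

*Item (b).* For small $r>0$, $\mathcal V$ has a positive minimum on the shell $r\le|(x-x^*,u-u^*)|\le2r$. Along a trajectory, $\mathcal V$ never increases, and (15) gives $|u_{k+1}-u_k|_{K_1}^2\le\delta\mathcal V(x_0,u_0)$. A trajectory starting close enough to the equilibrium can therefore neither enter the shell nor jump across it. This proves stability.

The limit set of a bounded trajectory is closed and contains all the points $(\bar x(j\delta),\bar u)$ above. By detectability, it contains $(x^*,u^*)$. Stability then implies convergence. If the sublevel sets are compact, every trajectory is bounded. ∎

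## Appendix III: Proofs of Results in Section V

### A. Proof of Proposition 5.1

Drop the indices and write $s,s^+,a,a^+,\theta$ and $e=s^+-s$. The definition of $\nu$ gives
$$p=\frac{4\nu+2}{\nu+2}\le\nu+1,$$
so $|e|\phi(|e|)\le\omega_p(e)$.

If $ss^+\le0$, then $|s|,|s^+|\le|e|$ and $a^+=1$. Both $\Psi(s^+,1)$ and $|\theta e|$ are at most $|e|\phi(|e|)$, so (13) holds with constant $2$.

Otherwise, by symmetry, assume $s,s^+>0$. Put
$$\ell=a^{1/3}\ge1,\qquad\ell^+=(a+\theta)^{1/3},\qquad r=s/\ell,\qquad r'=s^+/\ell.$$
Then $|r'-r|=|e|/\ell\le|e|$. We must bound $P-Q$, where
$$P:=\Psi(s^+,a)-\Psi(s,a)-\theta e\le|e|\,|\phi(r')-\phi(r)|,$$
$$Q:=\Psi(s^+,a)-\Psi(s^+,a^+)=\frac\nu{\nu+1}\int_\ell^{\ell^+}\min\{s^+/\lambda,1\}^{\nu+1}d\lambda\ge0.$$
The bound on $P$ uses monotonicity of $\phi$. The formula for $Q$ follows by differentiating $\lambda\Phi(s^+/\lambda)$ in $\lambda$.

If $|e|\ge1/2$, then $P\le|e|\le8\omega_p(e)$. For $|e|<1/2$, there are three cases.

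1. If $r\ge2$, then $r'\ge1$ and $P\le0$.
2. If $r\le2|e|$, then $r,r'\le3|e|$ and $P\le3^\nu|e|^{\nu+1}\le3^\nu\omega_p(e)$.
3. If $2|e|<r<2$, then $r/2\le r'\le2r$. Also,
$$\theta\ge(r/2)^\nu,\qquad\ell^+\le2\ell,\qquad\ell^+-\ell\ge\frac{\theta}{12\ell^2},$$
and $\min\{s^+/\lambda,1\}\ge r/4$ on $[\ell,\ell^+]$. Hence, for constants $c_1,c_2>0$ depending only on $\nu$,
$$P\le c_1r^{\nu-1}e^2/\ell,\qquad Q\ge c_2r^{2\nu+1}/\ell^2.$$
If $P\le Q$, there is nothing to prove. Otherwise $r^{\nu+2}<(c_1/c_2)e^2\ell$, and substitution gives
$$P\le c_1(c_1/c_2)^{\frac{\nu-1}{\nu+2}}\,|e|^p\,\ell^{-\frac3{\nu+2}}.$$

Since $\ell\ge1$, all the constants depend only on $p$. ∎

### B. Proof of Theorem 5.3

Constants in this proof may depend on the trajectory, but not on time.

*Step 1: the gains stay positive.* By (12a), $v_k$ is bounded. In either case (a) or (b), (8) therefore gives $\rho'>0$ such that $\delta W_k\ge\rho'\sum_i\omega_p(e_{i,k})$ along the trajectory. Define
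$$\mathcal V_k:=S(x_k,u_k)+\gamma\sum_i\frac{\Psi(s_{i,k},a_{i,k})}{b_{i,k}}\ge0.$$
We have $v_k^\top(y_{k+1}-y_k)=-\gamma\sum_i\theta_{i,k}e_{i,k}/b_{i,k}$. Since $b_{i,k}$ is nondecreasing, (7), (13) and (12c) imply
$$\begin{aligned}\mathcal V_{k+1}-\mathcal V_k&\le-\delta W_k+\gamma C_p\sum_i\frac{\omega_p(e_{i,k})}{b_{i,k}}\\&\le-\sum_i\Big(\rho'-\frac{\gamma C_p}{b_{i,k}}\Big)(b_{i,k+1}-b_{i,k}).\end{aligned}\tag{16}$$
For each $i$, the series $\sum_k(\rho'-\gamma C_p/b_{i,k})(b_{i,k+1}-b_{i,k})$ converges if $b_{i,k}$ is bounded, and diverges to $+\infty$ otherwise. Divergence would contradict $\mathcal V_k\ge0$.

Thus $b_{i,k}\le\bar b$ for some $\bar b$, and $\mathcal V_k$ is bounded. By (12c), $\sum_k\omega_p(e_{i,k})<\infty$, so $s_{k+1}-s_k\to0$. The first line of (16) gives $\sum_kW_k<\infty$.

*Step 2: some edge with large disagreement is not softened too much.* The intersection of $\operatorname{im}E^\top$ with a closed orthant is a polyhedral cone, so it is generated by finitely many unit vectors. Write the generators of all these cones as $E^\top g$, with $g$ in a finite set $\mathcal G$. Let $I(g)$ be the support of $E^\top g$. Say that $s$ is *aligned with $g$* if $(E^\top g)_is_i>0$ for all $i\in I(g)$.

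Every nonzero $s\in\operatorname{im}E^\top$ is a nonnegative combination of generators from one orthant. One coefficient is at least $|s|/|\mathcal G|$, and no cancellation occurs within an orthant. Hence there is $c_3>0$ such that every such $s$ is aligned with some $g$ for which
$$|s_i|\ge c_3|s|\quad\text{for all }i\in I(g).\tag{17}$$

By (12a) and $b_{i,j}\le\bar b$, there is $c_4>0$ such that
$$g^\top(u_j-u_{j+1})\ge c_4\sum_{i\in I(g)}|\theta_{i,j}|\tag{18}$$
whenever $s_j$ is aligned with $g$.

Let $U_k:=\max_{j\le k}|u_j|$. We claim that, for some $c_5>0$,
$$s_k\text{ aligned with }g\quad\Longrightarrow\quad\min_{i\in I(g)}a_{i,k}\le1+c_5U_k.\tag{19}$$
Let $\tau$ be the smallest index such that $s_\tau,\dots,s_k$ are all aligned with $g$. Either $\tau=0$, or $s_{i,\tau-1}s_{i,\tau}\le0$ for some $i\in I(g)$. In both cases, some $i\in I(g)$ has $a_{i,\tau}=1$ and is not reset again up to time $k$. Summing (18) gives
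$$a_{i,k}-1=\sum_{j=\tau}^{k-1}|\theta_{i,j}|\le\frac{2|g|U_k}{c_4},$$
which proves (19).

*Step 3: the input is bounded.* In case (a), this is assumed. In case (b), note that $\Phi(r)\ge|r|-1$. Hence, by Step 1,
$$|s_{i,k}|\le\Psi(s_{i,k},a_{i,k})+a_{i,k}^{1/3}\le c_6+a_{i,k}^{1/3}.$$
Combining this with (17) and (19) gives $|s_k|\le c_7(1+U_k)^{1/3}$.

Now $S(x_k,u_k)\le\mathcal V_k$ is bounded, and $\mathbb 1^\top u_k$ is constant. Assumption 5.2 therefore yields $U_k\le c_8(1+U_k)^{2/3}$. Thus $U:=\sup_kU_k<\infty$.

*Step 4: consensus.* Suppose $|s_k|\ge\varepsilon>0$ for infinitely many $k$, and fix an integer $T$. Since $s_{j+1}-s_j\to0$, one such $k$ satisfies $|s_j-s_k|\le c_3\varepsilon/2$ for $k\le j<k+T$.

Choose $g$ for $s_k$ as in (17). Each of these $s_j$ is aligned with $g$ and has $|s_{i,j}|\ge c_3\varepsilon/2$ on $I(g)$. By (19), at each such $j$ some $i\in I(g)$ has $a_{i,j}\le1+c_5U$. Summing (18) gives
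$$2|g|U\ge Tc_4\,\phi\Big(\frac{c_3\varepsilon}{2(1+c_5U)^{1/3}}\Big).$$
Since $\mathcal G$ is finite, this fails for large $T$. Hence $s_k\to0$. ∎

### C. Proof of Theorem 5.4

The plant adds to its input a disturbance that performs a walk with hidden signs. The walk is powered by the energy that the controller spends in opposing it.

*Step 1: construction.* Let $x=(\mu,d,r,\zeta)\in\mathbb R^m\times\mathbb R^3$, and let $X$ be the closed convex set $\{|d|\le1,\ |\zeta|\le r\}$. For $x\in X$ and $u\in\mathbb R^m$, put
$$\begin{gathered}w=u-\mu,\qquad\epsilon=\tfrac14\min\{r,1\},\qquad t=\zeta/r,\\ \xi=\operatorname{sat}(3t),\qquad\eta=-\epsilon^2d+\epsilon(1-d^2)\xi.\end{gathered}$$
Here $\operatorname{sat}$ clips to $[-1,1]$, and $t:=0$ if $r=0$. Define $x^+=F_\delta(x,u)$, with $r^+\ge0$, by
$$\begin{gathered}\mu^+=u,\qquad d^+=d+\eta,\qquad\zeta^+=r^+(3t-2\xi),\\ (r^+)^2=r^2+\min\{|w|^2/2+w_1\eta,\ r^2\}-\epsilon^4.\end{gathered}\tag{20}$$
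We have $|\eta|\le5\epsilon/4\le5r/16$, $\epsilon^4\le r^2/256$, and $|w|^2/2+w_1\eta\ge-\eta^2/2$. Therefore
$$0.9\,r^2\le(r^+)^2\le2r^2.\tag{21}$$
Also $|d^+|\le|d|+\epsilon(1-d^2)\le1$ and $|3t-2\xi|\le1$, so $x^+\in X$.

The map is continuous, including at $r=0$, because $\eta$, $r^+$ and $\zeta^+$ are $O(r)$. Extend it to all $x$ by first projecting onto $X$. With $\mathbf e_1$ the first unit vector, the output is
$$y_k=\mu_{k+1}+d_{k+1}\mathbf e_1=u_k+d_{k+1}\mathbf e_1,$$
a continuous function of $(x_k,u_k)$.

*Step 2: items (a) and (c).* Put $D:=|w|^2/2+\epsilon^4$. By (20),
$$(r^+)^2-r^2\le-D+w^\top(w+\eta\mathbf e_1).$$
At time $k+1$, we have $w=\delta v_k$ and $w+\eta\mathbf e_1=y_{k+1}-y_k$. Thus (7) holds with
$$S=r_{k+1}^2/\delta,\qquad W_k=D_{k+1}/\delta^2,\qquad z_k=\Delta_\delta y_k.$$
If $e:=|w+\eta\mathbf e_1|$, then $|w|\ge e/2$ or $\epsilon\ge2e/5$. Hence $D\ge\omega_4(e)/40$, so the system has uniform exponent $4$. Assumption 5.2 follows from $|y_k-u_k|\le1$. This proves (a). Note also that $W_k=0$ forces $x_{k+2}=x_{k+1}$, which is the strictness condition of [1] for the shift $\sigma_\delta x_k=x_{k+1}$.

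The midpoint law is a linear equation for $v_k$ with matrix $I+\delta EE^\top/2$, so it is well posed. Under it, $S+|E^\top y_k|^2/2$ decreases by at least $\delta W_k$ per step. Hence $W_k\to0$, and so $v_k\to0$ and $y_{k+1}-y_k\to0$. The law itself then gives $EE^\top y_k\to0$, which proves (c).

*Step 3: choice of the initial state.* Given signs $\xi_j\in\{-1,1\}$, take
$$x_0=\Big(u_0,\ 0,\ 1,\ 2\sum_{j\ge0}3^{-j-1}\xi_j\Big).$$
By (21), $r_k>0$ for all $k$. By induction, $t_k=2\sum_{j\ge0}3^{-j-1}\xi_{k+j}$ and $\operatorname{sat}(3t_k)=\xi_k$. So every sign sequence is produced by some initial state.

Under a causal feedback, $(\mu_k,d_k,r_k,u_k)$ depends only on $\xi_0,\dots,\xi_{k-1}$. We may therefore choose the signs one at a time, as in the method of conditional expectations [15]. In the rest of this proof, let
$$c=\frac1{100},\qquad s_k=\mu_{1,k}-\mu_{2,k}+d_k,\qquad\Lambda_k=\ln r_k^2+2s_k^2-d_k^2.$$
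Then $s_{k+1}=y_{1,k}-y_{2,k}$.

Call step $k$ *quiet* if both values of $\xi_k$ give $|s_{k+1}|\le c$. At a quiet step, choose a sign maximizing $\Lambda_{k+1}$. At any other step, choose a sign giving $|s_{k+1}|>c$. To prove (b), it suffices to show that infinitely many steps are not quiet.

*Step 4: the steps cannot all be quiet eventually.* Suppose all steps $k\ge k_0$ are quiet. Take $k>k_0$ and drop the index. The two possible values of $s^+$ are $s+\bar w\pm\epsilon(1-d^2)$, where $\bar w:=w_1-w_2-\epsilon^2d$. Hence
$$|s|\le c,\qquad|\bar w|\le2c,\qquad\epsilon(1-d^2)\le c.\tag{22}$$
If $r\ge1$, then $|d^+|\le15/16+c$, and $\epsilon^+>1/5$ by (21). This gives $\epsilon^+(1-(d^+)^2)>1/50$, contradicting (22) at the next step. Thus $r<1$ and $r=4\epsilon$.

Let $\langle\cdot\rangle$ denote the average over the two signs. Then
$$\begin{aligned}\langle(s^+)^2\rangle-s^2&=2s\bar w+\bar w^2+\epsilon^2(1-d^2)^2,\\ \langle(d^+)^2\rangle-d^2&=-(2\epsilon^2-\epsilon^4)d^2+\epsilon^2(1-d^2)^2.\end{aligned}$$
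Since $(1-d^2)^2+d^2\ge3/4$, it follows that
$$\langle\Lambda^+\rangle-\Lambda\ge\big\langle\ln\big((r^+)^2/r^2\big)\big\rangle-4c|\bar w|+\tfrac34\epsilon^2.\tag{23}$$
Put $\chi:=|w|/r$. We show that the right side of (23) is at least $\epsilon^2/4$.

*Case $\chi\ge1$.* For both signs, $|w|^2/2+w_1\eta\ge3r^2/16$. So $(r^+)^2/r^2\ge1+3/16-1/256$, whose logarithm exceeds $1/8$. By (22), $4c|\bar w|\le8c^2<1/8$, and the claim follows.

*Case $\chi<1$.* The minimum in (20) is attained by its first argument. Thus $(r^+)^2/r^2=1+\alpha\pm\beta$, where
$$\alpha=\frac{|w|^2/2-w_1\epsilon^2d-\epsilon^4}{r^2}\ge\frac{\chi^2}4-\frac{\epsilon^2}8,\qquad|\beta|\le\frac\chi4.$$
Here we used $|w|\epsilon^2\le|w|^2/4+\epsilon^4$. Consequently,
$$(1+\alpha)^2-\beta^2\ge1+\frac{7\chi^2}{16}-\frac{\epsilon^2}4\ge\Big(1+\frac{7\chi^2}{16}\Big)\Big(1-\frac{\epsilon^2}4\Big).$$
Taking logarithms and halving shows that the first term on the right of (23) is at least $\chi^2/8-\epsilon^2/4$. Moreover, $|\bar w|\le\sqrt2|w|+\epsilon^2\le6\chi\epsilon+\epsilon^2$. The right side of (23) is therefore at least
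$$\frac{\chi^2}8-24c\chi\epsilon+\Big(\frac12-4c\Big)\epsilon^2\ge\Big(\frac12-4c-1152c^2\Big)\epsilon^2\ge\frac{\epsilon^2}4.$$

The chosen sign does at least as well as the average, so
$$\Lambda_{k+1}-\Lambda_k\ge r_k^2/64\quad\text{for all }k>k_0.$$
In particular, $\ln r_k^2\ge\Lambda_k-2c^2\ge\Lambda_{k_0+1}-2c^2$. Thus $r_k$ is bounded away from zero, and $\Lambda_k\to\infty$. But $r_k<1$ and $|s_k|\le c$ give $\Lambda_k\le2c^2$. This contradiction proves (b). ∎
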